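# The Limits of Boosting Weak Rankers in PN Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scholz bounds the ranking error of confidence-rated boosting by the area of a nested PN space. This paper determines how far that bound can be improved if the base learner only promises an AUC of at least $1/2+\gamma$ on every reweighting. For $\gamma\le 1/4$, the smallest ranking error that any booster can guarantee with $k$ calls is, up to universal constants,
$$\rho^k\Big(\gamma+\frac1{1+\gamma\sqrt k}\Big),$$
where $\rho=1-3\gamma^2+O(\gamma^4)$ is explicit. Errors refer to the distribution being boosted, and the lower bound uses an infinite instance space and an adaptive base learner. For every fixed $\gamma<1/2$, the area bound with suitable confidences is optimal up to a constant factor. Conditionally independent base models, which are the worst case in classification, are easier by a factor of order at least $\sqrt k$. If each score has to be reduced to a boolean prediction, the optimal base is $1-16\gamma^2/\pi^2+O(\gamma^4)$, and Ada²Boost with optimal thresholds attains it.

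## 1 Introduction

Scholz [1] describes confidence-rated boosting as repeated stratification. Each iteration of his algorithm Ada²Boost shrinks a rectangle in PN space, whose sides are the total weights of the two classes. The area of the last rectangle bounds the number of misranked pairs, as in [2]. Half of the area suffices if the ensemble ranks the reweighted data no worse than chance.

In classification the corresponding exponential bound is not optimal. For a fixed edge, boost-by-majority [3] improves it by a factor of order $\sqrt k$ after $k$ iterations, and base models with independent errors show that nothing more can be gained. This paper asks the same question for the area under the ROC curve (AUC), with the base learner also judged by its AUC after reweighting. Long and Servedio [4] showed that such *weak rankers* can be boosted, using $O(\gamma^{-2}\ln(1/\epsilon))$ calls for a ranking error of $\epsilon$. RankBoost and AdaBoost have related guarantees [5,6]. None of these results identifies the optimal exponential rate for weak rankers. Fewer calls can suffice under structural assumptions on the base class or the target [7,8], but no such assumptions are made here.

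This paper determines the rate for all $\gamma$, and the minimax error up to universal constants for $\gamma\le1/4$. The main step is a lower bound in which the base learner coordinates its errors across iterations. Whatever the booster does, a constant share of the optimal stratified weight $\rho^{k/2}$ stays within a bounded range of log-odds. As a result, the gain over the area bound grows only until $k$ is of order $\gamma^{-4}$. A new booster shows that this gain can be realized.

## 2 Formal framework and basic properties

A *task* consists of probability distributions $\mu_+$ and $\mu_-$ of positives and negatives on an instance space $\mathcal X$. The ranking error $R(F)=1-\mathrm{AUC}(F)$ of a score $F$ is the probability that a random positive is scored below an independent random negative, with ties counting one half.

A *reweighting* is a pair of probability distributions $D_\pm$ having densities with respect to $\mu_\pm$. The AUC does not depend on class proportions, so reweightings are taken to be stratified: $D$ denotes the law of $(x,y)$ with a fair label $y\in\{\pm1\}$ and $x\sim D_y$.

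**Definition 1.** *Let $0<\gamma<1/2$. A $\gamma$-weak ranker answers each reweighting with a measurable score $h:\mathcal X\to\mathbb R$ whose AUC on that reweighting is at least $1/2+\gamma$. It may remember earlier calls. A booster is a deterministic strategy that knows the task and $\gamma$, makes $k$ adaptive calls, and outputs $F=f(h_1,\dots,h_k)$ for a measurable $f$ of its choice. The minimax error $V_k(\gamma)$ is the infimum over boosters of the supremum of $R(F)$ over tasks and $\gamma$-weak rankers.*

Finite training sets are tasks, so all upper bounds below apply to them. The lower bounds use an infinite task, since on a finite one an unrestricted $f$ can memorize the examples once their scores differ.

The next definition describes the result of stratifying every cell that a set of scores can distinguish.

**Definition 2.** *For a $\sigma$-field $\mathcal G$, let $p$ and $n$ be the densities of $\mu_+$ and $\mu_-$ on $\mathcal G$ with respect to $\mu=(\mu_++\mu_-)/2$. The stratified weight, its total, and the confidence are*
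$$dm=\sqrt{pn}\,d\mu,\qquad M=m(\mathcal X),\qquad \ell=\tfrac12\ln(p/n).$$

The quantity $M$ is the Bhattacharyya coefficient; for earlier comparisons with the AUC see [9]. Primes will refer to a second instance.

**Proposition 1.** *The smallest ranking error of a $\mathcal G$-measurable score is*
$$R^*(\mathcal G)=\frac12\iint e^{-|\ell-\ell'|}\,dm\,dm'\le \frac{M^2}2. \tag{1}$$
*If $m(|\ell-c|\le w)\ge M_0$ for some $c$ and some $w>0$, then $R^*(\mathcal G)\ge M_0^2/(2e(1+2w))$.*

*Proof.* Symmetrizing over the two instances gives $R(F)\ge\frac12\iint\min(pn',p'n)\,d\mu\,d\mu'$, with equality for $F=p/(p+n)$. The minimum equals $\sqrt{pnp'n'}\,e^{-|\ell-\ell'|}$, which proves (1). For the second claim, split the window into at most $1+2w$ intervals of length at most 1. Keep only the pairs within a common interval, and apply Cauchy–Schwarz to the masses of the intervals. ∎

With class totals $P$ and $N$, stratifying all cells leaves a total weight of $W=2M\sqrt{PN}$. Hence $M^2/2$ is the bound $W^2/(8PN)$ of [1, Corollary 1]. By (1), this bound is loose exactly when the stratified weight is spread over a wide range of confidences.

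**Proposition 2.** *For a score $h$ and a reweighting $D$, let $S(x)=E_{x'\sim D}\,\mathrm{sgn}(h(x)-h(x'))$ be the centered rank. The AUC of $h$ on $D$ is $1/2+E_D[yS]$, and $E_D\,\psi(S)\le\frac12\int_{-1}^1\psi(s)\,ds$ for every convex $\psi$.*

*Proof.* Comparisons within a class have mean zero, so $E_{D_+}S=-E_{D_-}S=\mathrm{AUC}-1/2$. If ties are broken by independent randomness, the centered rank becomes uniform on $[-1,1]$. Its conditional mean given $h$ is $S$, so Jensen's inequality applies. ∎

Throughout the paper, $u>0$ and $\rho=\rho(\gamma)$ are defined by
$$\gamma=\frac12\Big(\coth u-\frac u{\sinh^2u}\Big),\qquad \rho=\Big(\frac u{\sinh u}\Big)^2. \tag{2}$$
The first expression has derivative $(u\coth u-1)/\sinh^2u>0$ and increases from 0 to $1/2$. For small $u$ we have $\gamma=u/3+O(u^3)$ and $\rho=1-3\gamma^2+O(\gamma^4)$. If $\gamma\le1/4$, then $u<1$ and $u=\Theta(\gamma)$.

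## 3 Boosting

### 3.1 Confidences from ranks

The first booster is Real AdaBoost [2] on stratified data, with a fixed function of the rank as its confidence. It starts from $F_0=0$. In iteration $t$ it calls the weak ranker on $D_\pm\propto e^{\mp F_{t-1}}\mu_\pm$, computes the centered rank $S_t$ of the answer, and sets
$$F_t=F_{t-1}+\operatorname{arsinh}(S_t\sinh u). \tag{3}$$

**Theorem 1.** *For every $\gamma$-weak ranker, the normalized area $E_{\mu_+}e^{-F_k}\cdot E_{\mu_-}e^{F_k}$ of the nested PN space is at most $\rho^k$. Consequently $R(F_k)\le\rho^k$, the $\sigma$-field generated by $h_1,\dots,h_k$ has $M^2\le\rho^k$, and $V_k(\gamma)\le\rho^k/2$.*

*Proof.* Let $Z_\pm$ be the factors by which an iteration multiplies the two class totals. By Prop. 2 and (2),
$$\frac{Z_++Z_-}2=E_D\Big[\sqrt{1+S^2\sinh^2u}-yS\sinh u\Big]\le\frac12\Big(\cosh u+\frac u{\sinh u}\Big)-\gamma\sinh u=\frac u{\sinh u}.$$
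Hence $Z_+Z_-\le\rho$. A misranked or tied pair has $e^{-F_k(x^+)}e^{F_k(x^-)}\ge1$, so the area bounds $R(F_k)$. Cauchy–Schwarz, applied to $\sqrt{pn}=\sqrt{pe^{-F_k}}\sqrt{ne^{F_k}}$, shows that it also bounds $M^2$. The last claim follows from (1). ∎

The case $k=1$ yields a converse to the area bound.

**Corollary 1.** *If $M^2\ge\rho(\gamma)$, then $R^*(\mathcal G)\ge1/2-\gamma$. As $\rho\to0$, this lower bound is asymptotic to $\rho/\ln(1/\rho)$.*

*Proof.* Otherwise some $\mathcal G$-measurable score has an AUC of at least $1/2+\gamma'$ with $\gamma<\gamma'<1/2$. One step of the preceding proof gives $M^2\le\rho(\gamma')<\rho(\gamma)$. For $u\to\infty$ we have $1/2-\gamma\sim2ue^{-2u}$ and $\rho\sim4u^2e^{-2u}$. ∎

Equality holds for a score with class densities $e^{yh}/(2\sinh u)$ on $[-u,u]$. Its ROC curve is the hyperbola of constant odds ratio $e^{2u}$. Geometrically this is Dido's problem for the Lorentzian length $\int\sqrt{d\mathrm{fpr}\,d\mathrm{tpr}}$, whose hyperbolic extremals are classical.

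### 3.2 A lower bound for all boosters

The hard task has $\mathcal X=\{\pm1\}\times[0,1]^I$ with the product $\sigma$-field, for an uncountable set $I$. Under $\mu_y$ the first coordinate is $y$ and the others are independent and uniform. A measurable function depends on only countably many coordinates. The weak ranker can therefore always pick *fresh* coordinates, on which neither its earlier scores nor the current densities depend. For boosters whose weights depend only on the label and earlier scores, $2k$ coordinates would suffice.

Using fresh coordinates, the ranker gives each instance a *strength* $a\in[0,u]$. It then outputs $h=ya$ with probability $e^a/(2\cosh a)$, and $h=-ya$ otherwise. Let $\nu$ be the distribution on $[0,u]$ with distribution function $H(a)=\sinh a/\sinh u$.

**Proposition 3.** *If the strength has law $\nu$ under $D$, then $h$ has an AUC of at least $1/2+\gamma$ on $D$.*

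*Proof.* Let $H_\pm$ be the distribution functions of the strength under $D_\pm$. They average to $H$ and are therefore continuous. A positive and a negative are ranked correctly exactly if the one with the larger strength has the correct sign. Thus $\mathrm{AUC}-1/2=\frac12E\tanh\max(a,a')$. The maximum has distribution function $H_+H_-\le H^2$, so
$$\mathrm{AUC}-\frac12\ge\frac12\int_0^u\tanh a\;d(H^2)(a)=\frac1{\sinh^2u}\int_0^u\sinh^2a\,da=\gamma.\qquad∎$$

Only the overall law of the strength is constrained. The ranker is free to decide which cells receive the small strengths and so keep more of their stratified weight.

To use this freedom, let $s(a)=1$ if $H(a)\le1/2$ and $s(a)=-1$ otherwise. For $|\theta|\le1$, the measure $(1+\theta s)\nu$ is a probability distribution. Put
$$\beta=\frac1u\int_0^us(a)\,da=\frac2u\operatorname{arsinh}\Big(\frac{\sinh u}2\Big)-1.$$
Strict convexity of $\sinh$ gives $0<\beta<1$. Moreover $\beta=u^2/8+O(u^4)$, so $\beta=\Theta(u^2)$ for $u\le1$.

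**Theorem 2.** *For all $0<\gamma<1/2$ and $k\ge1$,*
$$V_k(\gamma)\ge\frac{\rho^k}{9(1+2w)},\qquad w=\min\{2u\sqrt k,\ 48u/\beta\}.$$
*In particular, $V_k(\gamma)=\Theta(\rho^k)$ for every fixed $\gamma$.*

*Proof.* Fix a booster. We construct a weak ranker for each $\xi\in\{\pm1\}^k$ and average over $\xi$.

*The rankers.* Let $\ell_t=h_1+\dots+h_t$. The ranker maintains a number $c_t$, starting from $c_0=0$. Given the reweighting $D$ of iteration $t$, let $\sigma_t(x)=1$ if $\ell_{t-1}(x)\ge c_{t-1}$ and $\sigma_t(x)=-1$ otherwise. Define
$$\bar\sigma_t=E_D\,\sigma_t,\qquad\theta_t(x)=\xi_t\,\frac{\sigma_t(x)-\bar\sigma_t}2,\qquad c_t=c_{t-1}+u\Big(\xi_t+\frac{\beta\bar\sigma_t}2\Big).$$
The strength of $x$ is drawn from $(1+\theta_t(x)s)\nu$. Since $|\theta_t|\le1$ and $E_D\theta_t=0$, Prop. 3 shows that the answer is valid for either value of $\xi_t$. The booster is fixed, so $\bar\sigma_t$ and $c_{t-1}$ depend only on $\xi_1,\dots,\xi_{t-1}$.

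*The stratified weight.* Fix $\xi$. Under $\mu_y$, the conditional density of $h_t$ given the earlier scores is
$$\big(1+\theta_ts(|h_t|)\big)\,\frac{e^{yh_t}}{2\sinh u},\qquad |h_t|\le u.$$
The first factor is the same function of the scores for both labels. Hence the confidence for the $\sigma$-field of all $k$ scores is $\ell_k$. The stratified weight $m^\xi$, viewed as a measure on score sequences, has density
$$\rho^{k/2}\prod_{t=1}^k\frac{1+\theta_ts(|h_t|)}{2u}.$$

*Averaging.* Let $Q$ be the measure on sequences $(\xi_t,h_t)_{t\le k}$ whose part at $\xi$ is $2^{-k}\rho^{-k/2}m^\xi$. Its density is the product of the factors $(1+\theta_ts(|h_t|))/(4u)$. As $\theta_t$ is odd in $\xi_t$, each factor is a conditional probability density for $(\xi_t,h_t)$. So $Q$ is a probability distribution, and
$$E_Q[h_t\mid\text{past}]=0,\qquad E_Q[\xi_t\mid\text{past}]=\beta(\sigma_t-\bar\sigma_t)/2.$$
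It follows that $E_Q[c_t-c_{t-1}\mid\text{past}]=u\beta\sigma_t/2$. Under $Q$, the number $c_t$ drifts towards $\ell_t$.

*Tracking.* Let $Y_t=\beta(\ell_t-c_t)/(16u)$. Its increments are at most $5\beta/32$ in absolute value and have conditional mean $-\beta^2\sigma_t/32$. We use
$$\cosh(Y+v)\le\cosh Y+v\sinh Y+\tfrac12v^2e^{|v|}\cosh Y,$$
together with $\sigma_t\sinh Y_{t-1}\ge\cosh Y_{t-1}-1$ and $\frac12(5/32)^2e^{5/32}<1/64$. This gives
$$E_Q[\cosh Y_t\mid\text{past}]\le\Big(1-\frac{\beta^2}{64}\Big)\cosh Y_{t-1}+\frac{\beta^2}{32}.$$
By induction $E_Q\cosh Y_k\le2$, so $Q(|Y_k|>3)\le2/\cosh3<1/5$. By the definition of $Q$, some $\xi$ satisfies
$$m^\xi\big(|\ell_k-c_k|\le48u/\beta\big)\ge\tfrac45\rho^{k/2}.$$
For this $\xi$ the number $c_k$ is a constant. Prop. 1 and $2e\cdot25/16<9$ prove the bound with $w=48u/\beta$.

For the other value of $w$, take $\theta_t=0$ throughout. Under $\rho^{-k/2}m$ the scores are then independent and uniform on $[-u,u]$. Chebyshev's inequality gives $m(|\ell_k|\le2u\sqrt k)\ge\frac{11}{12}\rho^{k/2}$, and Prop. 1 applies again. The last claim follows with Theorem 1. ∎

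The passage to $Q$ is a size-biasing argument in the spirit of [10]. Under $Q$, the signs $\xi_t$ are noisy answers to the question whether $\ell_{t-1}\ge c_{t-1}$, as in Horstein's feedback scheme [11]. The update of $c_t$ is stochastic approximation [12], analyzed by a standard exponential drift estimate.

Dependence between the base models is essential for this lower bound.

**Proposition 4.** *Fix $\gamma$. If $h_1,\dots,h_k$ are conditionally independent given the label and each has an AUC of at least $1/2+\gamma$, then their best combination has ranking error $O(\rho^k/\sqrt k)$, with a constant depending only on $\gamma$.*

*Proof.* The inequality $1-2\gamma<\rho$ is equivalent to $e^{-2u}<1-2u+2u^2$, so we can fix $\rho_1\in(1-2\gamma,\rho)$. Let $M_t$ be the coefficient of $h_t$ alone. Then $M=\prod_tM_t$, and $M_t^2\le\rho$ by Theorem 1. If $M=0$, or if half of the indices have $M_t^2<\rho_1$, the claim follows from (1).

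Otherwise, under $m/M$, the confidence $\ell$ is a sum of independent confidences $X_t$. For at least half of them, (1) gives $Ee^{-|X_t-X_t'|}\le(1-2\gamma)/\rho_1<1$. Hence there is a $d=d(\gamma)>0$ such that these satisfy $\kappa(X_t)\le1-d$, where $\kappa(X)=\sup_z\Pr(z\le X\le z+d)$.

The Kolmogorov–Rogozin inequality [13] states that $\kappa(\sum_tX_t)\le C\big(\sum_t(1-\kappa(X_t))\big)^{-1/2}$ for independent variables and a universal $C$. Therefore $Ee^{-|\ell-\ell'|}\le2\kappa(\ell)/(1-e^{-d})=O(k^{-1/2})$, and (1) completes the proof. ∎

### 3.3 A matching booster

For small $\gamma$, Theorems 1 and 2 differ by a factor of up to order $1/\gamma$. The gap is closed by a booster that stratifies every cell and then gives extra weight to crowded ranges of the confidence. As in [3,14], its weights come from a time-dependent potential. Here the potential is quadratic in $m$.

For $L\ge10$ define
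$$\Lambda_L(z)=\frac{e^{-|z|/L}}{2L},\qquad K_L=\Lambda_L*\Lambda_L*\Lambda_L,\qquad\Phi_L(\mathcal G)=\iint K_L(\ell-\ell')\,dm\,dm'.$$
Call a positive function $f$ *flat* if $f(z+v)\le e^{|v|/L}f(z)$ for all $z,v$. Positive combinations of convolution powers of $\Lambda_L$ are flat. Every flat $f$ satisfies
$$\Lambda_L*f\ge f\int\Lambda_L(v)e^{-|v|/L}dv=f/2. \tag{4}$$
Below, $C$ denotes universal constants.

**Proposition 5.** *There is a universal $\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$, $L\ge10$ and $\tilde L^2=L^2+\gamma^2/2$. For every $\mathcal G$ there is a reweighting such that any valid answer $h$, with $\mathcal G_h=\mathcal G\vee\sigma(h)$, satisfies*
$$\Phi_L(\mathcal G_h)\le\rho\,e^{C(\gamma^3/L+\gamma^4)}\,\Phi_{\tilde L}(\mathcal G).$$

*Proof.* Assume $m\neq0$, since otherwise both sides vanish. Write $Af=f-f''$. For bounded continuous $f$,
$$A(\Lambda_L*f)=L^{-2}f+(1-L^{-2})\Lambda_L*f.$$
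Thus $G:=AK_L$ equals $\Lambda_L*G_0$, where $G_0=L^{-2}\Lambda_L+(1-L^{-2})\Lambda_L*\Lambda_L$. The function $G$ is even and flat, and (4) gives
$$0\le AG=L^{-2}G_0+(1-L^{-2})G\le(1+L^{-2})G. \tag{5}$$

*The reweighting.* Put $g(z)=\int G(z-\ell')\,dm'$ and $\Gamma=\int g(\ell)\,dm$. Let $D_\pm$ have density $e^{\mp\ell}g(\ell)/\Gamma$ with respect to $\mu_\pm$ where $pn>0$, and density 0 elsewhere. On $\mathcal G$, both $D_+$ and $D_-$ equal the probability distribution $g(\ell)m/\Gamma$.

Let $r=E_D[y\mid\mathcal G_h]$. Then $E_D[r\mid\mathcal G]=0$, and $D_\pm=(1\pm r)D$ on $\mathcal G_h$. The new stratified weight and confidence are therefore
$$\frac{\Gamma\sqrt{1-r^2}}{g(\ell)}\,D\qquad\text{and}\qquad\ell+\operatorname{artanh}r.$$
Define $T_rf(z)=\sqrt{1-r^2}\,f(z+\operatorname{artanh}r)$, with $T_{\pm1}=0$. Then
$$\Phi_L(\mathcal G_h)=E_{D\otimes D}\Big[\frac{\Gamma^2}{g(\ell)g(\ell')}\,(T_rT_{-r'}K_L)(\ell-\ell')\Big]. \tag{6}$$

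*An exact expansion.* Variation of constants gives
$$f(z+b)=f(z)\cosh b+f'(z)\sinh b-\int_0^b\sinh(b-v)\,Af(z+v)\,dv.$$
Set $r=\tanh b$ and divide by $\cosh b$. This yields $T_r=1+r\partial-J_rA$, where $\partial$ is differentiation and
$$J_rf(z)=\int_0^\infty q_r(v)f(z+v\,\mathrm{sgn}\,r)\,dv,\qquad q_r(v)=(|r|\cosh v-\sinh v)_+.$$
For functions with two bounded derivatives the identity extends to $r=\pm1$ by dominated convergence. It may be applied twice to $K_L$, which has four bounded continuous derivatives.

In (6), all terms containing $r\partial$ or $r'\partial$ have mean zero. The remaining terms are
$$K_L-J_rG-J_{-r'}G+J_rJ_{-r'}AG.$$
Let $\psi_\pm(r)=\int_0^\infty q_r(v)e^{\pm v/L}dv$. Flatness and (5) give
$$J_rG\ge\psi_-(r)G,\qquad J_rJ_{-r'}AG\le\frac{1+L^{-2}}2\big(\psi_+(r)^2+\psi_+(r')^2\big)G.$$
Integrating out one instance in (6), we obtain
$$\Phi_L(\mathcal G_h)\le\Phi_L(\mathcal G)-2\Gamma\,E_D\,\eta(r),\qquad\eta=\psi_--\frac{1+L^{-2}}2\,\psi_+^2. \tag{7}$$

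*Using the AUC.* Direct integration shows that $\psi_0:=\int q_r=1-\sqrt{1-r^2}$, which lies in $[r^2/2,r^2]$, and that
$$\int_0^\infty v\,q_r(v)\,dv=|r|-\sqrt{1-r^2}\operatorname{artanh}|r|\le|r|\psi_0.$$
Thus $\psi_-\ge\psi_0(1-|r|/L)$. As $q_r(v)e^v$ is nonincreasing, the density $q_r/\psi_0$ for $r\ne0$ is stochastically dominated by a standard exponential. Thus $\psi_+\le\psi_0L/(L-1)$. For $L\ge10$ these estimates imply
$$\eta(r)\ge\frac{r^2}2\Big(1-\frac{|r|}L-\frac23r^2\Big)\ge\frac{r^2}{10}.$$
For any real $\lambda$ it follows that
$$r\lambda-\eta(r)\le\lambda^2/2+C(|\lambda|^3/L+\lambda^4).$$
Indeed, the left side is negative if $|r|>10|\lambda|$, and otherwise the first bound on $\eta$ applies.

Take $\lambda=3\gamma S$, where $S$ is the centered rank of $h$. By Prop. 2, $E_D[rS]=E_D[yS]\ge\gamma$ and $E_DS^2\le1/3$. Hence
$$2E_D\,\eta(r)\ge\delta:=3\gamma^2-C(\gamma^3/L+\gamma^4).$$
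Choose $\gamma_0$ so that $2\gamma^2\le\delta\le1/2$.

*Widening the kernel.* By (7), $\Phi_L(\mathcal G_h)\le\iint(K_L-\delta G)(\ell-\ell')\,dm\,dm'$. The Fourier transform of $K_L-\delta G$ is
$$\frac{1-\delta-\delta\omega^2}{(1+L^2\omega^2)^3}\le\frac{(1-\delta)e^{-2\gamma^2\omega^2}}{(1+L^2\omega^2)^3}\le\frac{1-\delta}{(1+\tilde L^2\omega^2)^3}.$$
The last step uses $(1+\tilde L^2\omega^2)/(1+L^2\omega^2)\le e^{\gamma^2\omega^2/2}$. The right side is the transform of $(1-\delta)K_{\tilde L}$. Multiplying by $|\int e^{i\omega\ell}dm|^2/(2\pi)$ and integrating gives $\Phi_L(\mathcal G_h)\le(1-\delta)\Phi_{\tilde L}(\mathcal G)$. The claim follows from $\rho=1-3\gamma^2+O(\gamma^4)$. ∎

**Theorem 3.** *There are universal constants $c,C>0$ such that for all $0<\gamma\le1/4$ and $k\ge1$,*
$$c\,\rho^k\Big(\gamma+\frac1{1+\gamma\sqrt k}\Big)\le V_k(\gamma)\le C\rho^k\Big(\gamma+\frac1{1+\gamma\sqrt k}\Big).$$

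*Proof.* The lower bound is Theorem 2 with $u=\Theta(\gamma)$ and $\beta=\Theta(\gamma^2)$. For $\gamma>\gamma_0$ the upper bound follows from Theorem 1.

Otherwise let $j=\min\{k,\lfloor\gamma^{-4}\rfloor\}$ and $L_i^2=100+i\gamma^2/2$. Run the booster (3) for $k-j$ iterations. Since $K_L\le1/(2L)$, the resulting $\sigma$-field has $\Phi_{L_j}\le\rho^{k-j}/(2L_j)$. Then apply Prop. 5 with $L=L_{j-1},\dots,L_0$. The error terms sum to
$$\sum_{i<j}(\gamma^3/L_i+\gamma^4)\le C(\gamma^3+\gamma^2\sqrt j+\gamma^4j)=O(1).$$
So the final $\sigma$-field has $\Phi_{10}\le C\rho^k/L_j$. By (4), $\frac12e^{-|z|}\le10\Lambda_{10}(z)\le40K_{10}(z)$, and (1) gives $R^*\le40\Phi_{10}$. Finally, $1/L_j$ is $O(1/(1+\gamma\sqrt k))$ if $j=k$, and $O(\gamma)$ otherwise. ∎

## 4 Evaluation

This section compares Ada²Boost analytically with the optimal rate. Ada²Boost needs boolean base models, so each score has to be thresholded. Define $\varphi\in(0,\pi/2)$ and $\rho_2$ by
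$$\gamma=\frac{\sin^2\varphi}2+\Big(\frac\pi8-\frac\varphi4\Big)\sin2\varphi,\qquad\rho_2=\cos^2\varphi=1-\frac{16}{\pi^2}\gamma^2+O(\gamma^4). \tag{8}$$
The first expression increases strictly from 0 to $1/2$.

**Theorem 4.** *Let $0<\gamma<1/2$. If the scores of a $\gamma$-weak ranker are thresholded so as to minimize the new total weight, each iteration of Ada²Boost multiplies the area of the PN space by at most $\rho_2$. Conversely, there are a task and a $\gamma$-weak ranker for which every ensemble $f(b_1(h_1),\dots,b_k(h_k))$ with boolean functions $b_t$ has ranking error at least $c(\gamma)\rho_2^k/k$, where $c(\gamma)>0$.*

*Proof.* Write the ROC point of a boolean model as $(\mathrm{fpr},\mathrm{tpr})=(\sin^2\alpha,\sin^2\alpha')$ with angles in $[0,\pi/2]$. Stratifying its two cells multiplies the area by the square of
$$\sqrt{\mathrm{fpr}\cdot\mathrm{tpr}}+\sqrt{(1-\mathrm{fpr})(1-\mathrm{tpr})}=\cos(\alpha'-\alpha).$$
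The left side is concave, so the region $B_\varphi=\{|\alpha'-\alpha|\le\varphi\}$ of ROC space is convex. The area above it is
$$\int_0^{\pi/2-\varphi}\cos^2(\alpha+\varphi)\sin2\alpha\,d\alpha=\frac{\cos^2\varphi}2-\Big(\frac\pi8-\frac\varphi4\Big)\sin2\varphi=\frac12-\gamma.$$
The ROC points of all strict and non-strict thresholds, including infinite ones, form a compact set. Let $\varphi^*$ be the maximum of $|\alpha'-\alpha|$ on it. By convexity the whole ROC curve, including its segments for ties, lies in $B_{\varphi^*}$. The AUC guarantee forces $\varphi^*\ge\varphi$, which proves the first claim.

The upper boundary of $B_\varphi$ is concave, so it is the ROC curve of a likelihood ratio test between two distributions. On the task of Sec. 3.2, let the ranker return fresh independent scores with this curve. Their AUC is $1/2+\gamma$ on every reweighting. By the Neyman–Pearson lemma, applied to $b_t$ and its complement, the ROC point of $b_t(h_t)$ lies in $B_\varphi$. The $k$ boolean models are conditionally independent, so together they have $M^2\ge\rho_2^k$. Corollary 1, applied at the advantage $\gamma'$ with $\rho(\gamma')=\rho_2^k$, completes the proof. ∎

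Ada²Boost thus has the best possible exponential rate among boosters that keep one boolean function of each score. Keeping the ranks is substantially better. At an AUC of $0.6$, the exponents $\ln(1/\rho_2)$ and $\ln(1/\rho)$ are about $0.0166$ and $0.0306$. At $0.75$ they are about $0.119$ and $0.217$. Their ratio tends to $3\pi^2/16\approx1.85$ as $\gamma\to0$.

## 5 Conclusions

For weak rankers with advantage $\gamma\le1/4$, the minimax ranking error of boosting was determined up to universal constants. The guarantee of Ada²Boost can be improved in two ways. Confidences computed from ranks lower the base of the exponential from $\rho_2$ to $\rho$. Spreading the stratified weight over many confidence levels gains a further factor of order $\min\{1+\gamma\sqrt k,\,1/\gamma\}$. Against adaptive weak rankers on general tasks, no choice of weights or combination rule gains more than a constant beyond this.
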